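# A Square Root Law for Preconditioned Iterations at Interior Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sequential applications of a preconditioner are needed, in the worst case and in exact arithmetic, to refine the eigenvector of a simple interior eigenvalue of a real symmetric positive definite matrix $A$. The preconditioner $P$ is symmetric and satisfies $P/\kappa\le A\le P$. For narrow spectral gaps and high accuracy, the answer is asymptotically $\sqrt\kappa$ times the number of steps needed by the best polynomial iteration in $A^{-1}$. For preconditioned MINRES the corresponding factor is at least $\kappa$, even with the exact eigenvalue as shift.

The upper bound is attained by an inner-outer Rayleigh quotient iteration, given spectral bounds and a sufficiently accurate starting vector. Its inner iteration replaces the indefinite shifted matrix by a positive semidefinite operator, which applies $P^{-1}$ to two vectors at once. The lower bound holds for all randomised algorithms whose cost is bounded independently of the dimension, whatever their block size. If applications of $P^{-1}$ are counted one vector at a time, the two bounds differ asymptotically by a factor of two.

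**AMS subject classification:** Primary 65F15, Secondary 65F08, 65F10, 68Q17

**Keywords:** Interior eigenvalues, inner-outer iteration, preconditioned MINRES, Rayleigh quotient iteration, lower bounds

## 1 Introduction

We study the computation of a simple eigenpair $(\lambda_1,v_1)$ of

$$Av=\lambda v, \tag{1}$$

where $A$ is large, real, symmetric and positive definite, and $\lambda_1$ lies in the interior of the spectrum. No factorisation is available, but we can apply the inverse of a symmetric positive definite preconditioner $P$, scaled so that

$$\kappa^{-1}P\le A\le P. \tag{2}$$

The usual approach is an inner-outer iteration. The outer iteration updates a shift $\sigma$, and the inner iteration applies preconditioned MINRES to a system with matrix $A-\sigma I$.

Berns-Müller, Graham and Spence [1] analysed the total cost of this approach. For the variant of Simoncini and Eldén [15] they showed that the inner iteration counts telescope, so that the whole computation costs about as much as one linear solve. At the smallest eigenvalue their bound grows like $\sqrt\kappa$. At an interior eigenvalue the shifted matrix is indefinite, and the corresponding bound grows like $\kappa$. Their experiments with an incomplete Cholesky factorisation of $A$ also show a much higher cost for the twentieth eigenvalue than for the first. We ask whether the loss of the square root belongs to the problem or to the method.

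Later work on tuning [6, 19] improves the right-hand side seen by the inner solver, but still relies on bounds for indefinite MINRES. Following Knyazev [7], a linear solver for $(A-\lambda_1I)v=0$ is often taken as the ideal against which eigensolvers are measured. For interior eigenvalues this role is played by preconditioned MINRES [16].

Another possibility is to emulate exact solves by an inner conjugate gradient iteration; see [14] for the general theory and [9] for a nested scheme for indefinite systems. Each emulated solve then costs $\sqrt\kappa$ times the logarithm of an inner tolerance, and the tolerances required by the theory depend on the gap or on the final accuracy. Improved MINRES rates are also known when the two parts of the spectrum scale differently, as for the Stokes problem [17]. Lower bounds for general algorithms are known for problems involving a single matrix [2, 3, 12]. To our knowledge, neither the optimal cost under (2) at an interior eigenvalue nor a method attaining it was known.

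Suppose that the best polynomial iteration in $A^{-1}$, which searches the space of shift-invert Lanczos with pole zero, needs $k$ steps in the worst case. We show that, for narrow gaps and high accuracy, $\sqrt\kappa\,k$ sequential applications of $P^{-1}$ are asymptotically necessary, and that locally they suffice when $P^{-1}$ may act on two vectors at once. Preconditioned MINRES may need $\kappa k$.

Section 2 states this result precisely. In Section 3 we construct a positive semidefinite operator associated with an indefinite matrix and bound its eigenvalues. This also gives a $\sqrt\kappa$ method for indefinite linear systems. In Section 4 we use the operator in a Rayleigh quotient iteration, and Section 5 contains the lower bounds. The analysis assumes exact arithmetic, and we report no numerical experiments.

## 2 The Cost of an Interior Eigenvector

### 2.1 Preliminaries

Let $\lambda_2,\dots,\lambda_n$ be the other eigenvalues of $A$, in any order. Fix $\kappa>1$ and positive numbers $\beta,\gamma_-,\gamma_+$. We call a problem *admissible* if (2) holds and

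$$1-\lambda_1/\lambda_j\in E:=[-\beta,-\gamma_-]\cup[\gamma_+,1],\qquad j=2,\dots,n. \tag{3}$$

Thus $\gamma_-$ and $\gamma_+$ are lower bounds for the relative gaps below and above $\lambda_1$, and $\lambda_1\le(1+\beta)\lambda_{\min}(A)$. There is no restriction on $n$ or $\|A\|$, and $A$ and $P$ need not commute. Put

$$\omega:=\sqrt{\frac{\gamma_-\gamma_+}{\beta}},\qquad \delta:=\frac{\max\{\gamma_-,\gamma_+\}}{\min\{1,\beta\}},\qquad \gamma:=\min\{\gamma_-,\gamma_+\}. \tag{4}$$

We assume throughout that $\delta\le1/2$, which can be arranged by decreasing $\gamma_\pm$. Narrow gaps correspond to small $\delta$. The best asymptotic convergence factor of a polynomial iteration in $A^{-1}$ on this class is $e^{-G}$, where $G$ is the value at $0$ of the Green function of $\mathbb C\setminus E$ with pole at infinity [4]. Lemma 5.1 shows that $G=\omega(1+O(\delta))$.

We write $\|x\|_M^2=x^TMx$ and measure errors by the tangent of the angle in the energy inner product:

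$$t(x):=\|u\|_A/\|cv_1\|_A\quad\text{for } x=cv_1+u,\ u\perp v_1,$$

with $t(x)=\infty$ if $c=0$.

An *algorithm* receives a starting vector $x^{(0)}$. It may multiply vectors of its choice by $A$, $P$ or $P^{-1}$, and may perform any other measurable computation, including random choices. A *round* is a batch of applications of $P^{-1}$ whose arguments are all chosen before any of their results is seen. One step of preconditioned MINRES is one round.

### 2.2 The Main Result

**Theorem 2.1** *Let $\kappa>1$ and $\delta\le1/2$. There is a constant $C_*$, given by (18) and bounded by a fixed power of $\kappa(1+\beta)/\gamma$, such that the following hold whenever $0<\varepsilon<\varepsilon_0\le1/(4C_*)$.*

*(a) (Upper bound) For every admissible problem and every $x^{(0)}$ with $t(x^{(0)})\le\varepsilon_0$, Algorithm 1 returns $x$ with $t(x)\le\varepsilon$ in at most*

$$2\mathcal N+(1+\delta)\frac{\sqrt\kappa}{\omega}\Big[\log\frac{\varepsilon_0}{\varepsilon}+\mathcal N\log 2C_*\Big],\qquad \mathcal N:=\Big\lceil\log_2\log_2\frac1\varepsilon\Big\rceil, \tag{5}$$

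*rounds, each involving at most two vectors. The algorithm uses $\kappa,\beta,\gamma_\pm,\varepsilon_0,\varepsilon$, but not $\lambda_1$.*

*(b) (Lower bound) Suppose an algorithm, which may be given $\lambda_1$, achieves the same error reduction with probability at least $1/2$ for every admissible problem and every such $x^{(0)}$. Suppose it uses at most $N$ rounds, and that its total number of multiplications by $A$, $P$ and $P^{-1}$ has some finite bound over these problems. Then*

$$N\ge(1-\delta)^2\,\frac{\sqrt\kappa}{\omega}\,\log\frac{\varepsilon_0}{3\varepsilon}. \tag{6}$$

*(c) (Preconditioned MINRES) Suppose that, for every admissible problem and every such $x^{(0)}$, some polynomial $p$ of degree at most $N$ gives $t\big(p(P^{-1}(A-\lambda_1I))x^{(0)}\big)\le\varepsilon$. Then*

$$N\ge(1-\delta)\,\frac{\kappa}{\omega}\,\log\frac{\varepsilon_0}{2\varepsilon}. \tag{7}$$

As $\varepsilon\to0$, the optimal number of rounds per unit of $\log(1/\varepsilon)$ is therefore $(1+O(\delta))\sqrt\kappa/\omega$, uniformly in $\kappa$. If single applications of $P^{-1}$ are counted, (6) remains valid and (5) is at most doubled. We do not determine the exact constant for that count.

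The vectors in (c) are those available to MINRES for $(A-\lambda_1I)v=0$ started at $x^{(0)}$. They also form the Krylov space of the Simoncini–Eldén system with $\sigma=\lambda_1$. Part (c) concerns the worst case, and MINRES may do better on a particular pair $A,P$.

**Example 2.1** Let $\beta=1$, $\gamma_\pm=0.01$ and $\kappa=100$. With exact solves with $A$, about $100$ steps are needed per unit of $\log(1/\varepsilon)$. With the preconditioner, the optimal number of rounds lies between $980$ and $1010$. Preconditioned MINRES needs at least $9900$ in the worst case.

## 3 The Inner Iteration

### 3.1 A Positive Semidefinite Lifting

In this section $S$ is any symmetric $n\times n$ matrix, and $K,P$ are symmetric positive definite, with

$$-\beta K\le S\le\alpha K,\qquad \kappa^{-1}P\le K\le P \tag{8}$$

for some $\alpha,\beta>0$. Given $\gamma_\pm>0$, we put $\omega=\sqrt{\gamma_-\gamma_+/(\alpha\beta)}$ and $\delta=\max\{\gamma_-,\gamma_+\}/\min\{\alpha,\beta\}$, and we assume $\delta\le1/2$. For $\alpha=1$ this agrees with (4).

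The matrices

$$M_0=P-K,\qquad M_+=\frac{S+\beta K}{\alpha+\beta},\qquad M_-=\frac{\alpha K-S}{\alpha+\beta}$$

are positive semidefinite and satisfy

$$M_++M_-=K,\qquad M_0+M_++M_-=P,\qquad \alpha M_+-\beta M_-=S. \tag{9}$$

Let $\mathcal H$ be the space of triples $f=(f_0,f_+,f_-)$ of vectors in $\mathbb R^n$, with $\|f\|^2=\sum_if_i^TM_if_i$. Triples whose difference has norm zero are identified. We identify $z\in\mathbb R^n$ with $(z,z,z)$, whose norm is $\|z\|_P$. The orthogonal projector onto these constant triples is

$$\Pi f=P^{-1}\sum_iM_if_i=f_0+P^{-1}\big[M_+(f_+-f_0)+M_-(f_--f_0)\big]. \tag{10}$$

It requires one application of $P^{-1}$ and no multiplication by $P$.

This is the Naimark dilation of the splitting (9). It represents $S$ as a composite of three phases with conductivities $0$, $\alpha$ and $-\beta$. The construction below is related to the Eyre–Milton iteration for composites [5], taken with an imaginary reference medium. Enlarging the space to accelerate such iterations is an idea of Milton [10].

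Put $y=\sqrt{\alpha\beta/\kappa}$ and define angles in $(-\pi/2,\pi/2)$ by

$$\phi_0=0,\qquad\tan\phi_+=\frac\alpha y,\qquad\tan\phi_-=-\frac\beta y,\qquad \tan\psi_\pm=\frac{\gamma_\pm}{(2+\delta/2)\sqrt{\kappa\alpha\beta}}.$$

Set

$$\psi=\tfrac12(\psi_-+\psi_+),\quad\chi=\tfrac12(\psi_--\psi_+),\quad a=\sin^2\psi,\quad b=\sin^2\chi,\quad\Delta=a-b=\sin\psi_-\sin\psi_+.$$

Let $\mathcal C$ and $\mathcal S$ multiply the component $f_i$ by $c_i=\cos(\phi_i+\chi)$ and $s_i=\sin(\phi_i+\chi)$ respectively. Our inner iteration uses the self-adjoint operator

$$\mathcal B:=\mathcal C(I-\Pi)\mathcal C+\mathcal S\,\Pi\,\mathcal S. \tag{11}$$

Since $\mathcal C^2+\mathcal S^2=I$, we have $0\le\mathcal B\le I$. The vectors $\Pi\mathcal Cf$ and $\Pi\mathcal Sf$ can be computed independently, so applying $\mathcal B$ costs one round with two vectors.

To pass between $\mathbb R^n$ and $\mathcal H$ we use

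$$\mathcal Lx:=(x/\cos\phi_i)_i,\qquad \mathcal Rf:=\Pi\big((\cos\phi_i\,f_i)_i\big).$$

Then $\mathcal R\mathcal L=I$. From $1/\cos^2\phi_i=1+\tan^2\phi_i$ and (8) we obtain

$$\|\mathcal Rf\|_K\le\|f\|,\qquad\|x\|_K\le\|\mathcal Lx\|\le\Lambda\|x\|_K,\qquad\Lambda^2:=\kappa\big(1+\max\{\alpha/\beta,\beta/\alpha\}\big). \tag{12}$$

**Lemma 3.1** *For $x\in\mathbb R^n$ let $r=y^{-1}P^{-1}Sx$. Then*

$$(\mathcal B-bI)\mathcal Lx=\big(\sin(\phi_i+2\chi)\,r\big)_i. \tag{13}$$

*In particular, $\|(\mathcal B-bI)\mathcal Lx\|\le y^{-1}\|Sx\|_{P^{-1}}$.*

**Proof:** By (9), $\Pi((\tan\phi_i\,x)_i)=r$. The addition formulae give

$$\Pi\mathcal C\mathcal Lx=\cos\chi\,x-\sin\chi\,r,\qquad\Pi\mathcal S\mathcal Lx=\sin\chi\,x+\cos\chi\,r.$$

Hence

$$(\mathcal B\mathcal Lx)_i=\Big[\frac{\cos^2(\phi_i+\chi)}{\cos\phi_i}-\cos(\phi_i+2\chi)\Big]x+\sin(\phi_i+2\chi)\,r.$$

Since $\cos\phi_i\cos(\phi_i+2\chi)=\cos^2(\phi_i+\chi)-\sin^2\chi$, the bracket equals $b/\cos\phi_i$. This proves (13), whose right-hand side has norm at most $\|r\|_P$. $\square$

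So a null vector of $S$ lifts to an eigenvector of $\mathcal B$ with eigenvalue $b$. We show next that, under the gap assumption, this is the *smallest* eigenvalue of $\mathcal B$.

### 3.2 Eigenvalue Bounds

Write $n_+(\cdot)$ and $n_-(\cdot)$ for the numbers of positive and negative eigenvalues of a symmetric matrix or quadratic form.

**Theorem 3.1** *Assume (8) and $\delta\le1/2$. If $K^{-1}S$ has $J$ eigenvalues in $(-\gamma_-,\gamma_+)$, then $\mathcal B$ has at most $J$ eigenvalues below $a$. Both counts include multiplicity.*

**Proof:** We compute in two ways the inertia of the quadratic form

$$\Psi(f,z,w)=\|\mathcal Cf-z\|^2+2\langle\mathcal Sf,w\rangle-\|w\|^2-a\|f\|^2$$

on $\mathcal H\times\mathbb R^n\times\mathbb R^n$, where $z$ and $w$ are regarded as constant triples. Completing the squares in $z$ and $w$ gives

$$\Psi=\|z-\Pi\mathcal Cf\|^2-\|w-\Pi\mathcal Sf\|^2+\langle f,(\mathcal B-aI)f\rangle.$$

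Thus $n_-(\Psi)=n+n_-(\mathcal B-aI)$.

For the second computation, note that

$$\tan\psi_-\tan\phi_+\le\frac{\gamma_-}{2\beta}<1,\qquad\tan\psi_+\,|\tan\phi_-|\le\frac{\gamma_+}{2\alpha}<1.$$

So all the angles $\phi_i+\psi_-$ and $\phi_i-\psi_+$ lie in $(-\pi/2,\pi/2)$, and

$$c_i^2-a=\cos(\phi_i+\psi_-)\cos(\phi_i-\psi_+)>0.$$

Therefore $\Psi$ is positive definite in $f$. Eliminating $f$ leaves the Schur complement

$$\|z\|_P^2-\|w\|_P^2-\sum_i\frac{\|c_iz-s_iw\|_{M_i}^2}{\cos(\phi_i+\psi_-)\cos(\phi_i-\psi_+)}.$$

Make the invertible substitution $z=(p+q)\cos\psi$, $w=(q-p)\sin\psi$. Then

$$c_iz-s_iw=\cos(\phi_i-\psi_+)\,p+\cos(\phi_i+\psi_-)\,q,$$

$$\|z\|_P^2-\|w\|_P^2=\cos2\psi\,(\|p\|_P^2+\|q\|_P^2)+2p^TPq.$$

The mixed terms cancel because $\sum_iM_i=P$. Moreover,

$$\frac{\cos(\phi_i-\psi_+)}{\cos(\phi_i+\psi_-)}=\cos2\psi+\sin2\psi\,\tan(\phi_i+\psi_-),$$

$$\frac{\cos(\phi_i+\psi_-)}{\cos(\phi_i-\psi_+)}=\cos2\psi-\sin2\psi\,\tan(\phi_i-\psi_+).$$

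With $H(\vartheta):=\sum_i\tan(\phi_i+\vartheta)M_i$, the Schur complement is thus

$$\sin2\psi\,\big[-p^TH(\psi_-)p+q^TH(-\psi_+)q\big].$$

Comparing the two computations gives

$$n_-(\mathcal B-aI)=n_+(H(\psi_-))+n_-(H(-\psi_+))-n. \tag{14}$$

It remains to express $H$ in terms of $S$. For $\vartheta\in\{\psi_-,-\psi_+\}$ put $T=\tan\vartheta$ and $d=T\sqrt{\kappa\alpha\beta}$. We have

$$\tan(\phi_i+\vartheta)=T+\frac{(1+T^2)\tan\phi_i}{1-T\tan\phi_i},$$

with $T\tan\phi_+=d/\beta$ and $T\tan\phi_-=-d/\alpha$. Using (9) and $yT=d/\kappa$,

$$y\rho\,H(\vartheta)=S+d\Big(K+\frac\rho\kappa P\Big),\qquad\rho:=\frac{(1-d/\beta)(1+d/\alpha)}{1+T^2}. \tag{15}$$

Since $|d|\le\frac\delta2\min\{\alpha,\beta\}$, we have $0<\rho\le1+\delta/2$. By (8), $K+\rho P/\kappa\le(2+\delta/2)K$. The definition of $\psi_\pm$ now gives

$$n_+(H(\psi_-))\le n_+(S+\gamma_-K),\qquad n_-(H(-\psi_+))\le n_-(S-\gamma_+K).$$

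The right-hand sides count the eigenvalues of $K^{-1}S$ above $-\gamma_-$ and below $\gamma_+$ respectively. Their sum is $n+J$, and the result follows from (14). $\square$

Equation (15) explains the gain. MINRES sees the spectrum of $S$ relative to $P$, which can shrink a gap by the factor $\kappa$. The operator $\mathcal B$ sees it essentially relative to $K+P/\kappa$, which lies between $K$ and $2K$. The only loss is the factor $\sqrt\kappa$ in the relation between $d$ and $\vartheta$.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define $p_k$ and $g>0$ by

$$p_k(\theta)=T_k\Big(\frac{1+a-2\theta}{1-a}\Big),\qquad\sinh^2\frac g2=\frac{\Delta}{1-a}.$$

Then $|p_k|\le1$ on $[a,1]$ and $p_k(b)=\cosh kg$. Since $\tanh^2(g/2)=\Delta/(1-b)\ge\Delta$ and $\tan\psi_\pm\le\delta/2$,

$$g\ge2\sqrt\Delta\ge\frac{\omega}{\sqrt\kappa\,(1+\delta/4)\sqrt{1+\delta^2/4}}\ge\frac{\omega}{(1+\delta/2)\sqrt\kappa}. \tag{16}$$

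**Corollary 3.1** *Under the assumptions of Theorem 3.1 with $J=0$, an approximation $x_k$ to the solution of $Sx=h$ satisfying*

$$\|x-x_k\|_K\le2\Lambda\exp\Big(-\frac{k\,\omega}{(1+\delta/2)\sqrt\kappa}\Big)\|x\|_K$$

*can be computed using products with $S$ and $K$ and at most $k+2$ rounds, each with at most two vectors.*

**Proof:** By (13), $\mathcal Lx$ solves a system with operator $\mathcal B-bI$ whose right-hand side is computed from $h$ in one round. By Theorem 3.1 the spectrum of this operator lies in $[\Delta,1-b]$. After $k$ Chebyshev steps from zero, the iterate $f_k$ has error $p_k(\mathcal B)\mathcal Lx/p_k(b)$. Put $x_k=\mathcal Rf_k$ and apply (12) and (16). $\square$

The corollary needs no shift structure. It also applies to a nonsymmetric matrix $Z$ for which $K^{-1/2}ZK^{-1/2}$ has singular values in $[\gamma,1]$, $\gamma\le1/2$. Taking $S=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, with $\operatorname{diag}(K,K)$ and $\operatorname{diag}(P,P)$, gives $\omega=\gamma$.

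## 4 The Outer Iteration

We return to (1). To allow for the error in the shift, we use the slightly relaxed parameters

$$\alpha=1,\qquad\beta'=(1+\delta/8)\beta,\qquad\gamma'_\pm=(1-\delta/8)\gamma_\pm.$$

In this section $y,a,b,\Delta,\Lambda,g$ and $p_k$ are the quantities of §3 for these parameters, while $\omega$ and $\delta$ are as in (4). Since $(1+\delta/2)(1+\delta/16)\le(1+\delta)(1-\delta/8)$, (16) gives

$$g\ge\frac{\omega}{(1+\delta)\sqrt\kappa}. \tag{17}$$

Define

$$C_*:=8\max\Big\{\Lambda,\ \frac{1+\beta}{y\Delta},\ \frac{(1+\beta)^2}{\delta\gamma}\Big\}. \tag{18}$$

By (16) and the inequalities $\beta\ge\gamma$ and $\delta\ge\gamma$, this is bounded by a fixed power of $\kappa(1+\beta)/\gamma$.

**Algorithm 1: Lifted Inexact Rayleigh Quotient Iteration**

Given $x^{(0)}$ with $t(x^{(0)})\le\varepsilon_0$. For $i=0,1,2,\dots$, while $\varepsilon_i>\varepsilon$:

1. Set $\sigma^{(i)}=x^{(i)T}Ax^{(i)}/x^{(i)T}x^{(i)}$.
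2. Set $\varepsilon_{i+1}=\max\{2C_*\varepsilon_i^2,\varepsilon\}$ and $k_i=\lceil g^{-1}\log(2C_*\varepsilon_i/\varepsilon_{i+1})\rceil$.
3. With $K=A$ and $S=A-\sigma^{(i)}I$, compute $f=p_{k_i}(\mathcal B)\mathcal Lx^{(i)}$ by the three-term Chebyshev recurrence.
4. Set $x^{(i+1)}=\mathcal Rf/\|\mathcal Rf\|_2$.

Here $M_-=\ell I$ and $M_+=A-\ell I$, where $\ell=\sigma^{(i)}/(1+\beta')$. So (10) becomes

$$\Pi f=f_0+P^{-1}\big[A(f_+-f_0)+\ell(f_--f_+)\big].$$

An inner step therefore needs two products with $A$ and one round, and only a fixed number of vectors is stored.

As in [11, 15], the inner iteration starts from a vector close to an eigenvector of the inner operator. This puts a factor $t(x^{(i)})$ in front of the inner convergence factor, as the next lemma shows.

**Lemma 4.1** *Let the problem be admissible and let $t=t(x^{(i)})\le1/(2C_*)$. Then steps 1, 3 and 4, with any degree $k$, give*

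$$t(x^{(i+1)})\le C_*\,t\,(t+e^{-kg}). \tag{19}$$

**Proof:** Scale the iterate so that $x=v+u$, where $v$ is a multiple of $v_1$, $u\perp v$, $\|v\|_A=1$ and $\|u\|_A=t$. The shift satisfies $\sigma/\lambda_1=(1+t^2)/(1+\lambda_1\|u\|_2^2)$, and $\lambda_1\|u\|_2^2\le(1+\beta)t^2$. Hence

$$|1-\sigma/\lambda_1|\le(1+\beta)t^2.$$

Each eigenvalue $1-\sigma/\lambda_j$ of $A^{-1}S$ thus differs from $1-\lambda_1/\lambda_j$ by at most $(1+\beta)^2t^2\le\delta\gamma/8$. It follows that (8) holds with the relaxed parameters, and that only the eigenvalue with $j=1$ can lie in $(-\gamma'_-,\gamma'_+)$. By Theorem 3.1, $\mathcal B$ has at most one eigenvalue below $a$.

Put $\xi=(1+\beta)t^2/(y\Delta)$. By (18), each of $t$, $\xi$ and $\Lambda t$ is at most $1/16$. Since $Sv=(1-\sigma/\lambda_1)Av$ and $\|Av\|_{P^{-1}}\le1$, Lemma 3.1 gives

$$\|(\mathcal B-bI)\mathcal Lv\|\le\xi\Delta.$$

As $\|\mathcal Lv\|\ge1$, there is an eigenvalue $\theta_1$ of $\mathcal B$ with $|\theta_1-b|\le\xi\Delta$. It lies below $a$, so it is simple and all other eigenvalues lie in $[a,1]$. Its spectral projector $\mathcal Q$ satisfies

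$$\|(I-\mathcal Q)\mathcal Lv\|\le\xi,\qquad\|(I-\mathcal Q)\mathcal Lx\|\le\xi+\Lambda t.$$

Also $\mathcal Q\mathcal Lx=\mu\,\mathcal Q\mathcal Lv$, with $|\mu-1|\le\Lambda t/(1-\xi)\le1/3$.

Next, $p_k(\theta_1)=\cosh kg_1$, where

$$\sinh^2\frac{g_1}2=\frac{a-\theta_1}{1-a}\ge(1-\xi)\sinh^2\frac g2.$$

Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $g_1\ge(1-\xi)g$. For $0<z\le1$, the weighted arithmetic–geometric mean inequality gives $z^{1-\xi}\le z+\xi$. Therefore

$$1/p_k(\theta_1)\le\min\{1,\ 2(e^{-kg}+\xi)\}.$$

Combining these estimates, $p_k(\mathcal B)\mathcal Lx=\mu\,p_k(\theta_1)(\mathcal Lv+\eta)$, where

$$\|\eta\|\le\xi+\frac32\cdot\frac{\xi+\Lambda t}{p_k(\theta_1)}\le3\xi+3\Lambda te^{-kg}\le\frac38C_*t\,(t+e^{-kg})\le\frac12.$$

The new iterate is a nonzero multiple of $v+\mathcal R\eta$. By (12), its error is at most $\|\eta\|/(1-\|\eta\|)\le2\|\eta\|$, which proves (19). $\square$

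The inner iteration counts can now be summed by the telescoping argument of [1, §3.4].

**Proof of Theorem 2.1(a):** The numbers $\varepsilon_i$ decrease, and $2C_*\varepsilon_i\le2^{-2^i}$ as long as $\varepsilon_i>\varepsilon$. Hence there are at most $\mathcal N$ outer steps. If $t(x^{(i)})\le\varepsilon_i$, then (19) gives

$$t(x^{(i+1)})\le C_*\varepsilon_i^2+C_*\varepsilon_ie^{-k_ig}\le\varepsilon_{i+1}.$$

By induction, the final error is at most $\varepsilon$. Outer step $i$ uses

$$k_i+1\le2+g^{-1}\big[\log2C_*+\log(\varepsilon_i/\varepsilon_{i+1})\big]$$

rounds. Summing over $i$ and using (17) gives (5). $\square$

## 5 Lower Bounds

The hard problems have commuting $A$ and $P$. We describe a common eigenspace by a point $(u,\tau)$, where $A$ acts as $\lambda_1/\tau$ and $P^{-1}$ acts as $u\tau/\lambda_1$. With $F:=\{1-z:z\in E\}$, conditions (2) and (3) allow the unwanted eigenspaces to lie anywhere in

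$$X:=[1/\kappa,1]\times(F\setminus\{0\}).$$

We place the wanted eigenvector at $\zeta_*:=(1/\kappa,1)$.

### 5.1 Polynomial Bounds

Recall that $G$ is the Green function of $\mathbb C\setminus E$ at $0$. The Bernstein–Walsh inequality [13, Theorem 5.5.7] states that $|p(0)|\le e^{jG}\max_E|p|$ for every polynomial $p$ of degree at most $j$.

**Lemma 5.1** *For $\delta\le1/2$ we have $G\le\omega/(1-\delta)$ and $G=\omega(1+O(\delta))$.*

**Proof:** On the gap, the Green function has the classical representation [18, §14]

$$G(z)=\int_{-\gamma_-}^z\frac{(c-s)\,W(s)\,ds}{\sqrt{(\gamma_+-s)(s+\gamma_-)}},\qquad W(s)=\frac1{\sqrt{(1-s)(\beta+s)}},$$

where $c$ is determined by $G(\gamma_+)=0$. On this interval, $W$ lies between $W_1=(\beta(1+\delta))^{-1/2}$ and $W_2=(\beta(1-\delta))^{-1/2}$.

Let $m$ be the midpoint of the gap and $r$ its half-width, and substitute $s=m-r\cos\vartheta$. The integrand becomes $(c-m+r\cos\vartheta)W\,d\vartheta$. The condition $G(\gamma_+)=0$ gives

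$$|c-m|\le\frac{r(W_2-W_1)}{\pi W_1}.$$

Let $s=0$ correspond to $\vartheta_0$, so that $r\sin\vartheta_0=\sqrt{\gamma_-\gamma_+}$. We may suppose $\vartheta_0\le\pi/2$, since otherwise we integrate from the other end. The term $r\cos\vartheta$ contributes between $W_1\sqrt{\gamma_-\gamma_+}$ and $W_2\sqrt{\gamma_-\gamma_+}$ to $G$. Since $\vartheta_0\le\frac\pi2\sin\vartheta_0$, the term $c-m$ contributes at most $\sqrt{\gamma_-\gamma_+}\,W_2(W_2-W_1)/(2W_1)$ in modulus. Hence $G=\omega(1+O(\delta))$, and

$$G\le\omega\,\frac{\sqrt{1-\delta}+\sqrt{1+\delta}}{2(1-\delta)}\le\frac{\omega}{1-\delta}.\qquad\square$$

Define $g_*$ by $\sinh(g_*/2)=\kappa^{-1/2}\sinh(G/2)$. Since $\omega\le\delta$, Lemma 5.1 gives $G\le\min\{1,2\delta\}$. Thus $2\sinh(G/2)\le G(1+G^2/20)\le G/(1-\delta)$, and

$$g_*\le\frac{\omega}{(1-\delta)^2\sqrt\kappa}. \tag{20}$$

Every factor $\tau$ produced by $P^{-1}$ comes with a factor $u$. The next lemma measures what this costs. Its mechanism is that of Lorentz's theorem on incomplete polynomials [8].

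**Lemma 5.2** *If $R(u,\tau)=\sum_{0\le i\le j\le N}c_{ij}u^j\tau^i$, then $|R(\zeta_*)|\le e^{Ng_*}\sup_X|R|$.*

**Proof:** Normalise so that $\sup_X|R|=1$. Let $\nu$ be the probability measure that is uniform, with mass $1/2$, on each interval of $F$, and let $\pi_i$ be its orthonormal polynomials. Expansion in Legendre polynomials on each interval gives $|\pi_i|\le\sqrt2\,(i+1)$ on $F$. By the Bernstein–Walsh inequality,

$$|\pi_i(1)|\le\sqrt2\,(i+1)e^{iG}.$$

Write $R=\sum_{i=0}^N\rho_i(u)\pi_i(\tau)$, where $\rho_i(u)=\int R(u,\tau)\pi_i(\tau)\,d\nu(\tau)$. Each $\rho_i$ has degree at most $N$ and satisfies $|\rho_i|\le1$ on $[1/\kappa,1]$. It is also divisible by $u^i$, because the coefficient of $u^j$ in $R$ has degree at most $j$ in $\tau$.

Define $u_1\in(1/\kappa,1)$ by $1/u_1=\kappa-(\kappa-1)\tanh^2(G/2)$. The function

$$h(u)=\sqrt{\frac{1-u}{u_1-u}}$$

maps the complement of $[u_1,1]$ in the Riemann sphere conformally onto the right half-plane, with $h(\infty)=1$. Hence

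$$\rho_i(u)\Big(\frac{h(u)-1}{h(u)+1}\Big)^N\Big(\frac{h(u)+h(0)}{h(u)-h(0)}\Big)^i$$

is analytic on that complement, including at $0$ and $\infty$. By the maximum principle its modulus is at most one. Direct substitution gives

$$\frac{h(0)}{h(1/\kappa)}=\tanh\frac G2,\qquad h(1/\kappa)^2=1+\frac{\kappa}{\sinh^2(G/2)}=\coth^2\frac{g_*}2.$$

Therefore $|\rho_i(1/\kappa)|\le e^{Ng_*-iG}$, and so

$$|R(\zeta_*)|\le\sqrt2\,(N+1)^2e^{Ng_*}.$$

The power $R^k$ has the same form as $R$, with $kN$ in place of $N$. Apply the last inequality to $R^k$, take $k$th roots and let $k\to\infty$. $\square$

The following lemma turns such inequalities into finite problems.

**Lemma 5.3** *Let $\mathcal F$ be a finite-dimensional space of real continuous functions on $X\cup\{\zeta_*\}$ that contains the constants. Suppose that $|R(\zeta_*)|\le D\sup_X|R|$ for all $R\in\mathcal F$, where the supremum may be infinite. Then there are points $\zeta_1,\dots,\zeta_m\in X$ and weights $w_k\ge0$ with sum one such that*

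$$|R(\zeta_*)|\le2D\Big(\sum_kw_kR(\zeta_k)^2\Big)^{1/2}\qquad(R\in\mathcal F). \tag{21}$$

**Proof:** Take a dense sequence $(\zeta_k)$ in $X$. Only the zero element of $\mathcal F$ vanishes on $X$, so $|R|_m:=\max_{k\le m}|R(\zeta_k)|$ is a norm for all large $m$.

We claim that, for some such $m$, $|R(\zeta_*)|\le2D|R|_m$ on $\mathcal F$. Otherwise there are $R_m$ with $|R_m|_m=1$ and $|R_m(\zeta_*)|>2D$. A subsequence converges to some $R$ with $\sup_X|R|\le1$ and $|R(\zeta_*)|\ge2D$, which is a contradiction.

By the Hahn–Banach theorem, $R(\zeta_*)=\sum_ka_kR(\zeta_k)$ on $\mathcal F$, with $0<\sum_k|a_k|\le2D$. Take $w_k=|a_k|/\sum_l|a_l|$ and apply the Cauchy–Schwarz inequality. $\square$

### 5.2 General Algorithms

We reduce an arbitrary algorithm to a polynomial one by a random rotation. For a single matrix this technique is used in [2, 3].

**Proof of Theorem 2.1(b):** Let $Q$ bound the total number of multiplications, and put

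$$\mathcal F=\operatorname{span}\{(u\tau)^j\tau^{-l}:\ -Q\le j\le N,\ 0\le l\le Q\}.$$

Since $\tau$ can tend to zero in $X$, an element of $\mathcal F$ that is bounded on $X$ contains no negative power of $\tau$. It then has the form required in Lemma 5.2. So Lemma 5.3 applies with $D=e^{Ng_*}$.

*The problem.* Fix $\lambda_1>0$. Let $\mathbb R^n$ be the orthogonal sum of the span of a unit vector $v$ and $m$ blocks of dimension $d$. Define diagonal matrices $A_0,P_0$ by assigning the point $\zeta_*$ to $v$ and the point $\zeta_k=(u_k,\tau_k)$ to block $k$. With $e_k$ a unit vector in block $k$, put

$$x_0=v+\varepsilon_0\sum_k\sqrt{w_k\tau_k}\;e_k. \tag{22}$$

This problem is admissible, and $t(x_0)=\varepsilon_0$. Each $R\in\mathcal F$ acts as a diagonal matrix, with entry $R(\zeta_*)$ on $v$ and $R(\zeta_k)$ on block $k$. We give the algorithm the problem

$$A=U^TA_0U,\qquad P=U^TP_0U,\qquad x^{(0)}=U^Tx_0,$$

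where $U$ is a Haar distributed orthogonal matrix.

*The form of the output.* Treat the output $x$ as one further argument chosen by the algorithm. Let $z_1,\dots,z_{Q+1}$ be independent Gaussian vectors with mean zero and covariance $d^{-1}I$. Let $V$ be the span of $x^{(0)}$ and all arguments and results so far.

We generate $U$ gradually, defining it only on $V$. By invariance of Haar measure, given the history and $U|_V$, the restriction of $U$ to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$. There are two kinds of step.

- If a new argument has a nonzero component orthogonal to $V$, we generate the image of that component by projecting a fresh $z_l$ onto $(UV)^\perp$ and rescaling. This enlarges $UV$ by the span of $z_l$.
- Returning a result $As$, with $s\in V$, enlarges $UV$ by the span of $A_0Us$. The preimage of any new direction is drawn uniformly from the unit sphere of $V^\perp$. The same holds for $P$ and $P^{-1}$.

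In the monomials defining $\mathcal F$, a product with $A$ raises $l$ by one, and a product with $P$ lowers $j$ by one. A whole round raises the largest $j$ by at most one, because all its arguments are chosen first. By induction,

$$Ux=R_0x_0+\sum_{l=1}^{Q+1}R_lz_l\qquad\text{for some }R_0,\dots,R_{Q+1}\in\mathcal F.$$

The $R_l$ may depend on all the random data.

*The error.* For large $d$, the following event has probability at least $3/4$: every $|v^Tz_l|$ is at most $d^{-1/4}$, and in each block $k$ the Gram matrix of $e_k$ and the components of $z_1,\dots,z_{Q+1}$ is at least $\frac12I$.

Let $Y$ be the $A_0$-norm of the part of $Ux$ orthogonal to $v$. On this event, since $\tau_k\le1+\beta$,

$$Y^2\ge\frac{\lambda_1}2\Big[\varepsilon_0^2\sum_kw_kR_0(\zeta_k)^2+\frac1{1+\beta}\sum_{l\ge1}\sum_kR_l(\zeta_k)^2\Big].$$

Applying (21) to each $R_l$ gives

$$\sqrt{\lambda_1}\,|v^TUx|\le2\sqrt2\,D\,Y\Big[\frac1{\varepsilon_0}+(Q+1)\sqrt{1+\beta}\;d^{-1/4}\Big]\le\frac{3DY}{\varepsilon_0}$$

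for sufficiently large $d$. Thus $t(x)\ge\varepsilon_0e^{-Ng_*}/3$ with probability at least $3/4$. Since $t(x)\le\varepsilon$ with probability at least $1/2$, we must have $Ng_*\ge\log(\varepsilon_0/(3\varepsilon))$. Now (6) follows from (20). $\square$

Both $n$ and $\|A\|/\lambda_1$ in this construction depend on $Q$. This is unavoidable: if either were bounded, sufficiently many products with $A$ would solve the problem without a preconditioner.

### 5.3 Preconditioned MINRES

**Proof of Theorem 2.1(c):** At the point $(u,\tau)$, the matrix $P^{-1}(A-\lambda_1I)$ acts as $u(1-\tau)$. This function vanishes at $\zeta_*$. On $X$ it takes every value in

$$E_\kappa=[-\beta,-\gamma_-/\kappa]\cup[\gamma_+/\kappa,1]$$

except $1$. By Lemma 5.1, applied to the gaps $\gamma_\pm/\kappa$, the Green function of $\mathbb C\setminus E_\kappa$ at zero satisfies

$$G_\kappa\le\frac{\omega}{\kappa(1-\delta)}.$$

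By the Bernstein–Walsh inequality, Lemma 5.3 applies with $D=e^{NG_\kappa}$ to the functions $p(u(1-\tau))$, $\deg p\le N$. Take the corresponding diagonal problem with $d=1$ and starting vector (22). Then (21) gives

$$t\big(p(P_0^{-1}(A_0-\lambda_1I))x_0\big)\ge\tfrac12\varepsilon_0e^{-NG_\kappa}$$

for every such $p$, and (7) follows. $\square$
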